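\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cl}[1]{\mathcal{#1}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Order-Optimal Uncoordinated Channel Access for Block Controllability in Poisson Control Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how reliable a wireless control network can be when its controllers do not coordinate. The controller-actuator pairs form a Poisson bipolar network with Rayleigh fading and path-loss exponent above two. A plant is block controllable if $v$ consecutive inputs reach it within a block of $T$ slots. Ghatak, Joseph, and Quan evaluated the probability of this event for block and classical ALOHA. We optimize it over all protocols in which the controllers follow a common rule based on private randomness and their own acknowledgments in the current block. For fixed $v$ and channel parameters, and uniformly over densities bounded away from zero, the least failure probability is $\exp(-\Theta(T/\log T))$ once $T$ exceeds a constant multiple of the density. A block length of that order is necessary. An explicit protocol attains this order without knowing the density, and for long blocks the implied constants do not depend on $v$. If access ignores the acknowledgments, the optimum at fixed density is $\exp(-\Theta(\sqrt{T\log T}))$, while the failure probability of block ALOHA decays at best polynomially. We also bound the optimal meta distribution of the burst length from both sides. The leading constants in the exponents are not determined.
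\end{abstract}

\section{Introduction}
Industrial robots, automated vehicles, and other real-time systems increasingly close their control loops over shared wireless channels, where packet losses limit what a controller can achieve~\cite{hespanha}. In a large ad-hoc deployment, most losses are caused by other controllers, whose number and positions are unknown. Since a control task must be completed by a deadline with high probability, we ask how small the probability of missing it can be made by the choice of channel access protocol.

The closest work is that of Ghatak, Joseph, and Quan~\cite{gjq}. They introduced block controllability for Poisson networks of control systems and expressed its probability under block and classical ALOHA~\cite[Theorems~1 and~2]{gjq}. They also defined the meta distribution of the burst length, analyzed its first moment, and tuned the ALOHA parameter by Thompson sampling. Das \emph{et al.}~\cite{das} later mixed block and slot access and optimized three access probabilities under a mean-field approximation. For ALOHA in Poisson networks, the joint success probabilities~\cite{diversity}, the meta distribution~\cite{meta}, and the mean local delay~\cite{delay} are also well studied. These analyses concern particular families of protocols, and they do not bound what other protocols could achieve.

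A second line of work studies contention among finitely many stations, and we borrow several of its ideas. Sweeping through dyadic access probabilities goes back to the Decay protocol~\cite{decay}. Raising the access probability as stations leave is used in~\cite{gereb}, and short requests precede long transmissions in reservation access~\cite{roberts}. Related schemes exist for the physical interference model~\cite{gmw}. Averaging over dyadic population sizes is a standard way to prove lower bounds for radio networks~\cite{alon,farach,newport}. In particular, for restricted protocols on one collision channel with at most $n$ stations, order $\log n\log(1/\epsilon)$ slots are needed for a success with probability $1-\epsilon$~\cite{farach}. This suggests the order $T/\log T$ found below. Our setting adds an infinite interacting population, the need for bursts, and arbitrary dependence across slots at nearly exponentially small failure probabilities.

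We keep the model of~\cite{gjq}, with path-loss exponent $\alpha>2$ and with the density and the signal-to-noise ratio bounded away from zero. We allow any common access rule that starts the block without information about the network realization. Let $T$ be the block length, $v$ the required burst length, and $\kappa$ the normalized density. We make the following contributions.
\begin{itemize}
\item \emph{Optimal reliability:} For fixed $v$, and $T$ at least a constant multiple of $\kappa$, the least failure probability is $\exp(-\Theta(T/\log T))$. It is attained by a protocol that does not know $\kappa$. Block ALOHA, in comparison, fails with probability $\Omega(T^{-2/(\alpha v)})$ for every ALOHA parameter.
\item \emph{Shortest usable block:} Controllability with probability $1/2$ requires $T=\Omega(\kappa v^{1+2/\alpha})$. This order suffices if a burst survives the noise with probability bounded away from zero. Block ALOHA needs $T$ exponential in $\kappa v^{2/\alpha}$.
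\item \emph{Value of acknowledgments:} Under the same noise condition, we find the order of the best exponent for access that ignores acknowledgments, jointly in $T$, $v$, and $\kappa$.
\item \emph{Meta distribution:} For both classes of protocols, we bound from both sides the smallest fraction of systems that miss a reliability target, over stated ranges of targets.
\end{itemize}
The results are non-asymptotic, and they determine the exponents up to constant factors.

\section{Networked Control System Model}
The controllers $X_i$ form a Poisson point process (PPP) of density $\lambda$ in $\mathbb{R}^2$. Actuator $Y_i$ lies at distance $r_0$ from $X_i$, in an independent uniform direction. We add a typical pair $(X_0,Y_0)$ and write $\Phi$ for the locations of all pairs. Distances are measured in units of $r_0$, so the density becomes $\kappa=\lambda r_0^2$.

\subsection{Controlled Systems}
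Each plant is a discrete-time linear system whose state reaches its controller once per block of $T$ slots. In the design of~\cite{gjq}, $v$ inputs steer the state estimate to its target, where $v$ is the degree of the minimal polynomial of the state matrix. A \emph{restless} plant drifts when an input is lost, so the $v$ inputs must arrive consecutively. A \emph{rested} plant holds its state by local feedback, so any $v$ deliveries suffice. Let $S_i(t)\in\{0,1\}$ indicate that controller $i$ transmits successfully in slot $t$. The controller learns $S_i(t)$ from an acknowledgment.

\begin{definition}[\cite{gjq}]
The typical restless system is \emph{block controllable} if $S_0(1),\dots,S_0(T)$ contains $v$ consecutive ones. The typical rested system is block controllable if this sequence contains at least $v$ ones.
\end{definition}

Systems are restless unless we say otherwise.

\subsection{Channel Model and Notation}
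The transmit power is $\eta$, the path-loss constant is $\rho$, the path-loss exponent is $\alpha>2$, and the noise power is $N_0\ge0$. The fading power gains are unit-mean exponential variables, independent over controllers, actuators, and slots. A transmission succeeds if its signal to interference plus noise ratio exceeds $\gamma>0$. Put
\[
s=e^{-\gamma N_0r_0^\alpha/(\eta\rho)},\qquad g(r)=\frac{1}{1+\gamma r^{-\alpha}} .
\]
Given $\Phi$, the past, and the set $\cl T$ of current transmitters, the links $i\in\cl T$ succeed independently, because they involve disjoint sets of fading gains. As in~\cite[Proposition~1]{gjq}, their success probabilities are
\begin{equation}\label{eq:succ}
p_i=s\prod_{i'\in\cl T\setminus\{i\}}g(|X_{i'}-Y_i|).
\end{equation}

We use the abbreviations
\[
\delta=\frac2\alpha,\quad \kappa_v=\kappa v^\delta,\quad m=\Big\lfloor\frac Tv\Big\rfloor,\quad T_0=v\lceil v^\delta s^{-v}\rceil .
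\]
Throughout, we fix $\kappa_0,s_0>0$ and assume that
\begin{equation}\label{eq:standing}
\kappa\ge\kappa_0,\qquad s\ge s_0,\qquad T\ge\max\{v,2\}.
\end{equation}
The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $\alpha,\gamma,\kappa_0,s_0$, and not on $T$, $v$, or $\kappa$. We write $a\asymp b$ if $cb\le a\le Cb$. Logarithms without a base are natural.

\section{Communication-Control Co-design}
This section defines the protocols over which we optimize and then presents the protocol that attains the optimal order.

\subsection{Uncoordinated Protocols}
\begin{definition}\label{def:prot}
In a \emph{protocol}, each controller $i$ has a random seed $\omega_i$, and the seeds are i.i.d.\ and independent of $\Phi$ and the fading. Whether $i$ transmits in slot $t$ is a function of $t$, $\omega_i$, and $S_i(1),\dots,S_i(t-1)$. The function is common to all controllers and may depend on all model parameters. The protocol is \emph{open-loop} if the function ignores the acknowledgments.
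\end{definition}

In block ALOHA, a controller transmits during the whole block with probability $q$ and is otherwise silent. In classical ALOHA, it transmits independently in each slot with probability $q$. Both are open-loop. Both are also cases of \emph{mixed ALOHA}, in which each controller draws its own per-slot access probability from a common distribution on $[0,1]$. So is the scheme of~\cite{das} in its first block.

Let $\eps(\Phi)$ be the conditional probability, given the locations, that the typical system is not block controllable. The probability of block controllability, its \emph{reliability exponent}, and the meta distribution of the burst length are
\begin{gather*}
P=1-\EE\,\eps(\Phi),\qquad \cl E=-\log(1-P),\\
\cl M(\beta)=\PP\big(\eps(\Phi)\le1-\beta\big).
\end{gather*}
We write $\cl E^*$ and $\cl M^*$ for the suprema over all protocols, and $\cl E^\circ$ and $\cl M^\circ$ for the suprema over open-loop protocols.

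\subsection{Probe-and-Burst Access}
A \emph{frame} consists of $v$ consecutive slots. Every controller is initially \emph{pending}, and only pending controllers transmit. A \emph{round} with a set $\cl J$ of levels has two stages.
\begin{enumerate}
\item There is one probe slot for each $j\in\cl J$. In it, each pending controller sends a dummy packet with probability $q_j=2^{-j-1}$. A controller with at least one acknowledged probe is a \emph{winner} of the round.
\item There are $T_0/v$ frames. In each of them, each winner transmits in all $v$ slots with probability $b=v^{-\delta}/2$ and is otherwise silent.
\end{enumerate}
All random choices are independent. A controller \emph{completes} if all $v$ slots of one of these frames are acknowledged. Its system is then block controllable, and it ceases to be pending at the end of the round.

\begin{algorithm}[t]
\caption{Probe-and-Burst Access}\label{alg}
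\begin{algorithmic}[1]
\State \textbf{Parameter:} an integer $J\ge0$ with $2^J\le T/T_0$
\For{$j=J,J-1,\dots,0$}\Comment{descent}
\State $L_j\gets\lfloor 2^{-(J-j)/2}\,T/(16T_0)\rfloor$
\State Run $L_j$ rounds with $\cl J=\{j\}$
\EndFor
\State $L\gets\lfloor T/(2(T_0+J+1))\rfloor$
\State Run $L$ rounds with $\cl J=\{0,\dots,J\}$\Comment{sweeps}
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} arranges the rounds. A descent round has at most $2T_0$ slots and $\sum_{k\ge0}2^{-k/2}<4$, so the descent takes at most $T/2$ slots. The sweeps also take at most $T/2$ slots. The descent removes most of a dense population. The sweeps then serve the remaining controllers, whatever their number.

\section{Statistical Analysis of Controllability}
We begin with the limits of ALOHA. We then treat general protocols, open-loop protocols, and rested systems. All statements assume~\eqref{eq:standing}.

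\subsection{Limits of the ALOHA Protocols}
The first result bounds the probabilities studied in~\cite[Theorems~1 and~2]{gjq}, however the parameters are chosen.

\begin{proposition}\label{prop:aloha}
For every $q\in[0,1]$, block ALOHA satisfies
\[
P\le\frac{C\log(eT)}{\kappa_v}\qquad\text{and}\qquad 1-P\ge c\,T^{-\delta/v}.
\]
Every mixed ALOHA protocol satisfies
\[
\cl E\le C\,T^{1/(v+1)}(\log T)^{v/(v+1)} .
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:aloha}.
\end{proof}

\subsection{Optimal Access for the Restless System}
Our main result shows that far higher reliability is possible, and it identifies the limit.

\begin{theorem}\label{thm:main}
For a Poisson network of restless systems, the following statements hold.
\begin{enumerate}
\item[(a)] Every protocol satisfies
\[
P\le\frac{CT}{\kappa v^{1+\delta}}\qquad\text{and}\qquad\cl E\le\frac{CT}{\log T}.
\]
\item[(b)] If $T\ge C\kappa T_0$, then Algorithm~\ref{alg} with $J=\lfloor\log_2(T/T_0)\rfloor$ satisfies
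\[
\cl E\ge\frac{cT}{T_0+\log T}.
\]
\end{enumerate}
Consequently, $\cl E^*\asymp T/\log T$ whenever $T\ge\max\{C\kappa T_0,e^{T_0}\}$. If the constants may also depend on $v$, the condition $T\ge C\kappa$ suffices.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The bounds on the exponent follow from a finer statement, which separates the randomness of the locations from that of the block.

\begin{theorem}\label{thm:meta}
Let $J\ge1$ be an integer.
\begin{enumerate}
\item[(a)] If $C\kappa\le2^J\le T/T_0$, then Algorithm~\ref{alg} satisfies
\[
\PP\Big(\eps(\Phi)>e^{-cT/(T_0+J)}\Big)\le\exp(-c2^J).
\]
\item[(b)] Every protocol satisfies
\[
\PP\Big(\eps(\Phi)\ge e^{-CT/J}\Big)\ge\exp(-CJ2^J).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:meta}.
\end{proof}

To express this through the meta distribution, let the constants depend on $v$ and set the target $\beta=1-e^{-x}$. Take $J=\lfloor cT/x-T_0\rfloor$ in~(a) and $J=\lfloor CT/x\rfloor+1$ in~(b). For $C\log(2+\kappa)\le T/x\le c\log T$, we obtain
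\begin{equation}\label{eq:metastar}
\log\log\frac1{1-\cl M^*(1-e^{-x})}\asymp\frac Tx .
\end{equation}
In this range, the fraction of systems that miss the target can be made doubly exponentially small in $T/x$, and no smaller.

\subsection{Optimal Open-Loop Access}
We next ask how much of the gain is due to the acknowledgments. In \emph{frame ALOHA}, the block is cut into $m$ frames, and a controller transmits throughout each frame independently with probability $q$. This simple rule is order-optimal among all open-loop protocols, which include arbitrary randomly assigned repetition patterns.

\begin{theorem}\label{thm:open}
Assume also that $s^v\ge s_0$, and put $\Lambda(N)=N\log(eN/\kappa_v)$.
\begin{enumerate}
\item[(a)] If $N\ge C\kappa_v$, frame ALOHA with $q=1/(2N)$ satisfies
\[
\PP\big(\eps(\Phi)>e^{-cm/N}\big)\le e^{-\Lambda(N)/2}.
\]
\item[(b)] If $N\ge\kappa_v$ is an integer, every open-loop protocol satisfies
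\[
\PP\big(\eps(\Phi)\ge e^{-8m/N}\big)\ge e^{-C\Lambda(N)}.
\]
\item[(c)] The optimal open-loop exponent satisfies
\[
\cl E^\circ\asymp\begin{cases}m/\kappa_v,& m\le\kappa_v^2,\\ \sqrt{m\log(em/\kappa_v^2)},& m>\kappa_v^2.\end{cases}
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:open}.
\end{proof}

For fixed $v$ and $T/x\ge C\kappa$, the choices $N=cm/x$ in~(a) and $N=\lfloor8m/x\rfloor+1$ in~(b) give
\[
\log\frac1{1-\cl M^\circ(1-e^{-x})}\asymp\frac Tx\log\frac{T}{\kappa x}.
\]
This is one exponential weaker than~\eqref{eq:metastar}.

\subsection{The Rested System}
A run of $v$ successes contains $v$ successes, so the achievability bounds above also hold for rested systems. A controllable rested system has at least one success, so the converse bounds hold for it with $v$ replaced by $1$. Hence the conclusion $\cl E^*\asymp T/\log T$ of Theorem~\ref{thm:main} holds for rested systems under the same conditions. Theorem~\ref{thm:open}(c) holds for them with constants that depend on $v$.

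\section{Discussion}
Table~\ref{tab} compares the protocols for long blocks. Three design consequences follow.

\begin{table}[t]
\centering
\caption{Reliability exponent for fixed $v$ and $\kappa$ as $T\to\infty$}\label{tab}
\begin{tabular}{ll}
\hline
Access & $-\log(1-P)$\\ \hline
Block ALOHA, best $q$ & $O(\log T)$\\
Classical or mixed ALOHA & $O\big(T^{1/(v+1)}(\log T)^{v/(v+1)}\big)$\\
Best open-loop protocol & $\Theta\big(\sqrt{T\log T}\big)$\\
Best protocol & $\Theta(T/\log T)$\\ \hline
\end{tabular}
\end{table}

First, if $s^v\ge s_0$, then $T_0\asymp v^{1+\delta}$. By Theorem~\ref{thm:main}, the shortest block that allows $P\ge1/2$ then has length of order $\kappa v^{1+\delta}$. Block ALOHA needs $\log(eT)\ge c\kappa v^\delta$ for the same guarantee.

Second, acknowledgments already matter at this block length. Fix $v$, let $T$ be a large constant multiple of $\kappa$, and let $\kappa$ grow. Every open-loop protocol fails with probability bounded away from zero, whereas Algorithm~\ref{alg} fails with probability $\exp(-\Theta(\kappa/\log\kappa))$.

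Third, for long blocks the optimal exponents of restless and rested systems differ by at most a factor that does not depend on $v$. A sweep spends order $\log T$ slots on probes, so appending the $T_0$ slots needed for a burst costs little once $\log T\ge T_0$.

The converse bounds rely on Definition~\ref{def:prot}. They do not cover carrier sensing, or rules that have learned about the particular realization $\Phi$ in earlier blocks.

\section{Conclusion}
We determined the order of the best reliability exponent for block controllability under uncoordinated access in a Poisson network. For fixed $v$, it is $T/\log T$ as soon as the block length exceeds a constant multiple of the density. Without acknowledgments, it is $\sqrt{T\log T}$ at fixed density. The leading constants remain open, as does the exact order of $\cl E^*$ when $v$ grows so fast that $T_0\gg\log T$.

\appendices
\section{Auxiliary Estimates}
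We often use $1-x\ge e^{-2x}$ for $0\le x\le1/2$, together with the following facts.

\emph{(E1)} Let $Z$ be a sum, over the points of a PPP, of a function with values in $[0,1]$, and let $\EE Z=a$. Then $\EE e^{uZ}\le\exp(a(e^u-1))$ for $u\ge0$. Hence $\PP(Z\ge y)\le(ea/y)^y$ for $y>0$.

\emph{(E2)} A Poisson variable with mean at least $a$ is at least $k$ with probability at least $e^{-a}(a/k)^k$, for integers $k\ge1$.

\emph{(E3)} For integers $w\ge1$, we have $1-g(r)^w\le\min\{1,w\gamma r^{-\alpha}\}$. Also, $g(r)^w\le(1+1/w)^{-w}\le1/2$ for $r\le(\gamma w)^{1/\alpha}$. Hence $\int_{\mathbb{R}^2}(1-g(|x|)^w)\,dx\asymp w^\delta$.

\emph{(E4)} For fixed $a>0$, the sum $\sum_{j\in\mathbb{Z}}(2^jx)^ae^{-2^jx}$ is bounded uniformly in $x\ge0$. Put $g_0=g(3)<1$ and
\[
\psi(n,q)=nq\big(1-(1-g_0)q\big)^{n-1}\le e\,nq\,e^{-(1-g_0)nq}.
\]
It follows that $\sum_{j\ge0}\psi(n,q_j)\le C$ and $\sum_{j\ge0}\psi(2^j,q)\le C$ for all $n\ge1$ and $q\in[0,1]$.

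\section{Proof of Proposition~\ref{prop:aloha}}\label{app:aloha}
Under block ALOHA, the active interferers form a PPP of density $q\kappa$. Suppose that the typical controller is active. By~\eqref{eq:succ}, the probability generating functional, and (E3), any $v$ given slots all succeed with probability
\[
s^v\exp\Big(-q\kappa\int_{\mathbb{R}^2}(1-g(|x|)^v)\,dx\Big)\le e^{-cq\kappa_v}.
\]
Thus $P\le q\min\{1,Te^{-cq\kappa_v}\}$. The first bound follows from $y\min\{1,Te^{-y}\}\le\log(eT)$ for $y\ge0$.

The second bound is immediate if $q\le1/2$. Otherwise, with probability at least $cT^{-\delta/v}$, an active interferer lies within distance $(\gamma(2T)^{-1/v})^{1/\alpha}$ of $Y_0$. Each slot then succeeds with conditional probability at most $(2T)^{-1/v}$. By the union bound, a run has conditional probability at most $1/2$.

For mixed ALOHA, put $N=4\lceil(T/\log T)^{1/(v+1)}\rceil$. Cover $[0,1]$ by $[0,1/N]$ and fewer than $N$ intervals of the form $(a,2a]$. One of these intervals has probability at least $1/N$ under the mixing distribution. Consider the event that $N$ interferers lie within distance $\gamma^{1/\alpha}$ of $Y_0$, and that they and the typical controller all draw their access probabilities from this interval. By (E2), it has probability at least $e^{-CN\log N}$.

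Given $\Phi$ and the access probabilities, the $S_0(t)$ are i.i.d.\ with some mean $p$. On the above event, either $p\le1/N$ or $p\le2ae^{-aN/2}$, so $p\le2/N$. Decreasing events of independent variables are positively correlated~\cite{harris}. Hence there is no run with conditional probability at least $(1-p^v)^T\ge\exp(-2T(2/N)^v)$. Therefore $\cl E\le CN\log N+2T(2/N)^v$, which gives the claim.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\emph{The bound on $P$.} Run the protocol on the stationary network. Let $\ell_i(t)$ be the number of consecutive successes of link $i$ ending in slot $t$, frozen at $v$ once it reaches $v$. Condition on the locations, the past, and the set $\cl T$ of transmitters in slot $t$. If $i$ is silent or frozen, $\ell_i^2$ does not increase. Otherwise, with $y=\ell_i(t-1)+1\le v$, its expected increment is
\[
p_iy^2-(y-1)^2=2y-1-(1-p_i)y^2\le\min\Big\{2v,\frac{p_i}{1-p_i}\Big\}.
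\]
By~\eqref{eq:succ}, we have $1/p_i\ge1+I_i$, where $I_i=\sum_{i'\in\cl T\setminus\{i\}}\gamma|X_{i'}-Y_i|^{-\alpha}$. So the expected increment is at most $\min\{2v,1/I_i\}$.

Fix a square $Q$ of side $v^{1/\alpha}$, and suppose that it contains $k$ transmitters. Each of them is within distance $3v^{1/\alpha}$ of the actuators of the others, so each has $I_i\ge(k-1)\gamma3^{-\alpha}/v$. Their expected increments sum to at most $2v$ if $k=1$, and to at most $2\cdot3^\alpha v/\gamma$ if $k\ge2$. Summing over the slots and using the Mecke formula~\cite{last} and stationarity, we get
\[
\kappa_v\,\EE\,\ell_0(T)^2=\EE\sum_{i:X_i\in Q}\ell_i(T)^2\le CvT .
\]
Since $v^2P\le\EE\,\ell_0(T)^2$, the first bound in (a) follows.

\emph{The bounds on $\cl E$.} We use Theorem~\ref{thm:meta}, whose proof does not depend on this appendix. Its part (b) with $J=\lceil\frac12\log_2T\rceil$ gives
\[
\cl E\le CT/J+CJ2^J\le CT/\log T .
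\]
For $J=\lfloor\log_2(T/T_0)\rfloor$, we have $2^J\ge T/(2T_0)$. If $T\ge C\kappa T_0$ with $C$ large, part (a) applies and gives
\[
1-P\le e^{-c2^J}+e^{-cT/(T_0+J)}\le2e^{-cT/(2(T_0+J))}.
\]
Here $T/(T_0+J)\ge2^J/(J+1)$ is large, so the factor $2$ can be absorbed. As $J\le\log_2T$, this proves (b).

The last two assertions follow because $T_0\le\log T$ in the first case, and because $T_0$ is bounded in terms of $v$ and $s_0$ in the second.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:meta}}\label{app:meta}
\subsection{Achievability}
We show that the number of pending controllers per unit area is halved repeatedly, in a shrinking region around $X_0$.

Tile the plane by unit squares, called cells, indexed by $z\in\mathbb{Z}^2$, with cell $0$ centered at $X_0$. For indices, $|z|$ is the maximum norm. If controllers $i\ne i'$ lie in cells $z$ and $z'$, then $|X_{i'}-Y_i|\ge|z-z'|-2$. By (E3), for $w\ge1$,
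\begin{equation}\label{eq:cell}
1-g(|X_{i'}-Y_i|)^w\le\min\{1,Cw(1+|z-z'|)^{-\alpha}\}.
\end{equation}

Let $j_0\ge0$ be an integer constant, to be chosen in Step~4. The constants $K$, $K'$, and $p_*$ below do not depend on it. Put
\begin{gather*}
J'=J-j_0,\qquad N=2^{J'+1},\qquad\theta=(\alpha-2)/2,\\
R=(J'+1)\lceil N^{1/\theta}\rceil,\qquad R_j=(j+1)R .
\end{gather*}
The number of cells with $|z|\le R_{J'}$ is $\Gamma=(2R_{J'}+1)^2\le N^C$. By choosing the constant in $2^J\ge C\kappa$ large, we may assume that $J'$ is as large as needed and that $N-1\ge e^3\kappa$.

\emph{Step 1: Good realizations.} Call $\Phi$ good if every cell with $|z|\le R_{J'}$ has fewer than $N$ controllers, and every other cell has at most $N+|z|^\theta$. By (E1),
\begin{equation}\label{eq:good}
\PP(\Phi\text{ not good})\le\Gamma e^{-2(N-1)}+\sum_ze^{-2N-2|z|^\theta}\le e^{-N}.
\end{equation}
From now on, we fix a good $\Phi$ and condition on it.

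For $-1\le j\le J'$, let $G_j$ be the property that every cell with $|z|\le R_j$ has fewer than $2^{j+1}$ pending controllers. Once true, $G_j$ stays true. Property $G_{J'}$ holds initially, and $G_{-1}$ implies that the typical controller has completed.

\emph{Step 2: One round.} Let $0\le j\le J'$. Suppose that $G_j$ holds at the start of a round with $j\in\cl J$, and that a cell $z$ with $|z|\le R_{j-1}$ has at least $2^j$ pending controllers. We claim that, given the past, some controller of this cell completes in the round with probability at least a constant $p_*>0$.

We first bound the contention seen by a controller $i$ of cell $z$. By~\eqref{eq:cell}, the cells with $|z'|\le R_j$ contribute at most $C2^j$ to
\[
Z_i=\sum_{i'\ne i\text{ pending}}\big(1-g(|X_{i'}-Y_i|)\big).
\]
Any other cell has $d=|z-z'|>R$ and $|z'|\le d+J'R\le(J'+1)d$. It therefore holds at most $2N(J'+1)^\theta d^\theta$ controllers. There are $8d$ cells at distance $d$, and $1+\theta-\alpha=-1-\theta$. So these cells contribute at most
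\[
CN(J'+1)^\theta\sum_{d>R}d^{-1-\theta}\le CN(J'+1)^\theta R^{-\theta}\le C .
\]
Thus $Z_i\le K2^j$ for a constant $K$.

Choose $2^j$ pending controllers of the cell. In the probe slot of level $j$, exactly one of them transmits, and does so successfully, with probability at least
\[
2^jq_j(1-q_j)^{2^j-1}\,s\,e^{-2q_jK2^j}\ge\frac{s_0e^{-K}}4=:p' .
\]
So the cell has a winner with probability at least $p'$.

Next, let $W(z')$ be the number of winners in an arbitrary cell $z'$, and suppose that this cell has $n\ge1$ pending controllers. Each of them is within distance $3$ of the actuators of the others. By~\eqref{eq:succ} and (E4),
\[
\EE W(z')\le\sum_{k\in\cl J}\psi(n,q_k)\le C,
\]
whatever the value of $n$. With the constant of~\eqref{eq:cell}, put
\[
Z'=\sum_{z'}W(z')\min\{1,Cv(1+|z-z'|)^{-\alpha}\}.
\]
Then $\EE Z'\le Cv^\delta$. By Markov's inequality, $\PP(Z'>K'v^\delta)\le p'/2$ for a constant $K'$. Hence, with probability at least $p'/2$, cell $z$ has a winner $i$ and $Z'\le K'v^\delta$.

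Given such a set of winners, the frames are independent. Controller $i$ completes in each of them with probability
\[
bs^v\!\!\prod_{i'\ne i\text{ winner}}\!\!\Big(1-b\big(1-g(|X_{i'}-Y_i|)^v\big)\Big)\ge bs^ve^{-2bZ'},
\]
and $2bZ'\le K'$. There are at least $v^\delta s^{-v}$ frames. The claim follows with $p_*=\frac{p'}2(1-\exp(-e^{-K'}/2))$.

\emph{Step 3: One halving.} Suppose that $G_j$ holds and that the next $y$ rounds all probe level $j$. Fix a cell with $|z|\le R_{j-1}$, and let $n_k$ be its number of pending controllers after $k$ of these rounds. By Step~2, each round multiplies $e^{n_k}\one\{n_k\ge2^j\}$, in conditional expectation, by at most $1-p_*+p_*/e\le e^{-p_*/2}$. Since $n_0<2^{j+1}$, Markov's inequality and a union bound over the cells give
\begin{equation}\label{eq:halve}
\PP(G_{j-1}\text{ fails after }y\text{ rounds}\mid\text{past})\le\Gamma e^{2^j-p_*y/2}.
\end{equation}

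\emph{Step 4: The descent.} Choose $j_0$ with $2^{j_0/2}\ge128/p_*$. Since $T/T_0\ge2^J$, every $0\le j\le J'$ satisfies
\[
L_j\ge\frac{2^j\,2^{(J-j)/2}}{16}-1\ge\frac{4\cdot2^j}{p_*}.
\]
Moreover,
\begin{equation}\label{eq:L}
L+1\ge\frac{T}{2(T_0+J+1)}\ge\frac{2^J}{2(J+2)},
\end{equation}
so $j_1=\lfloor\log_2(p_*L/8)\rfloor$ is nonnegative. Put $j_2=\min\{J',j_1-1\}$. Apply~\eqref{eq:halve} with $y=L_j$ to the levels $j_2<j\le J'$ in decreasing order, if there are any. The probability that $G_{j_2}$ fails at the end of the descent is at most
\begin{equation}\label{eq:descent}
\Gamma\sum_{j\ge j_1}e^{-2^j}\le2\Gamma e^{-p_*L/16}.
\end{equation}

\emph{Step 5: The sweeps.} Suppose that $G_{j_2}$ holds when the sweeps begin, and imagine that they continue forever. For $j=j_2,\dots,0$ in turn, let $\tau_j\ge0$ be the number of further rounds needed until $G_{j-1}$ holds. Every sweep probes every level, so~\eqref{eq:halve} applies at the stopping time when this count starts. Therefore
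\[
\EE\big[e^{p_*\tau_j/4}\mid\text{past}\big]\le1+\sum_{y\ge0}e^{p_*(y+1)/4}\,\Gamma e^{2^j-p_*y/2}\le C\Gamma e^{2^j}.
\]
Since $\sum_{j\le j_2}2^j\le2^{j_1}\le p_*L/8$, Markov's inequality yields
\begin{equation}\label{eq:sweeps}
\PP\Big(\sum_j\tau_j>L\Big)\le(C\Gamma)^{J+1}e^{-p_*L/8}.
\end{equation}

By~\eqref{eq:descent} and~\eqref{eq:sweeps}, every good $\Phi$ satisfies $\eps(\Phi)\le\exp(CJ^2-p_*L/16)$. By~\eqref{eq:L}, this is at most $\exp(-cT/(T_0+J))$ when $J$ is large. Together with~\eqref{eq:good} and $N=2^{J-j_0+1}$, this proves (a).

\subsection{Converse}
We show that a cluster of suitable size is not too unlikely to receive no acknowledgment at all.

Let $\cl A_i$ be the set of slots in which controller $i$ would transmit if all its acknowledgments were zero. This set is a function of $\omega_i$, so the $\cl A_i$ are i.i.d.\ and independent of $\Phi$. Put $a_t=\PP(t\in\cl A_0)$ and
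\[
D(n)=\sum_{t=1}^T\Big[h\big((1-a_t)^n\big)+\frac{2\psi(n,a_t)}{1-g_0}\Big],
\]
where $h$ is the binary entropy in nats. We have $h(y)\le2\sqrt{y(1-y)}$, and so $h(e^{-x})\le2\sqrt{xe^{-x}}$. By (E4), $\sum_{j\ge0}D(2^j)\le CT$. Hence there is a power of two $n\le2^{J-1}$, depending only on the protocol, with
\begin{equation}\label{eq:n}
D(n)\le CT/J .
\end{equation}

By (E2), with probability at least $\exp(-CJ2^J)$, at least $2n-1$ other controllers lie within unit distance of $X_0$. Fix such a $\Phi$. The typical controller and its $2n-1$ nearest neighbors form the cluster. Each member is within distance $3$ of the actuator of every member.

Split the cluster into two groups of size $n$. For the first group, let $k_t$ be the number of members with $t\in\cl A_i$, and put
\[
\cl U=\{t:k_t\ge1\},\qquad V=\frac1{1-g_0}\sum_tk_tg_0^{k_t-1}.
\]
Define $k_t'$, $\cl U'$, and $V'$ in the same way for the second group. The pairs $(\cl U,V)$ and $(\cl U',V')$ are i.i.d.

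Condition on all seeds, and suppose that $\cl U=\cl U'$. As long as no member has succeeded, each member $i$ transmits according to $\cl A_i$. The number $k=k_t+k_t'$ of members that transmit in slot $t$ is then either zero or at least two. In the second case, by~\eqref{eq:succ}, they all fail with conditional probability at least
\[
(1-g_0^{k-1})^k\ge\exp\Big(-\frac{kg_0^{k-1}}{1-g_0}\Big),
\]
whatever the controllers outside the cluster do. Also, $kg_0^{k-1}\le k_tg_0^{k_t-1}+k_t'g_0^{k_t'-1}$. Multiplying over the slots, we see that no member ever succeeds with conditional probability at least $e^{-V-V'}$.

Let $\pi$ be the probability mass function of $\cl U$, and let $H$ denote entropy. Averaging over the seeds and using Jensen's inequality, we get
\begin{align*}
\eps(\Phi)&\ge\EE\big[\one\{\cl U=\cl U'\}e^{-V-V'}\big]\\
&=\EE\Big[\pi(\cl U)\,\EE[e^{-V}\mid\cl U]^2\Big]\ge e^{-H(\cl U)-2\EE V}.
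\end{align*}
Subadditivity of entropy gives $H(\cl U)\le\sum_th((1-a_t)^n)$. Since $k_t$ is binomial, $\EE[k_tg_0^{k_t-1}]=\psi(n,a_t)$. Thus $\eps(\Phi)\ge e^{-D(n)}$, and~\eqref{eq:n} proves (b).\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:open}}\label{app:open}
\emph{Part (a).} Put $Z=\sum_{i\ne0}(1-g(|X_i-Y_0|)^v)$. We may assume that $N\ge1$. Given $\Phi$, the frames are independent, and each is fully successful with probability at least $qs^ve^{-2qZ}$. If $Z\le N$, it follows that $\eps(\Phi)\le\exp(-s_0m/(2eN))$. By (E3), $\EE Z\le C_1\kappa_v$ for a constant $C_1$. For $N\ge e^3C_1^2\kappa_v$, (E1) gives
\[
\PP(Z>N)\le(eC_1\kappa_v/N)^N\le e^{-\Lambda(N)/2}.
\]

\emph{Part (b).} Put $w=\lceil v/2\rceil$. Starting from slot $1$, cut the block into $m'=\lfloor T/w\rfloor\le4m$ segments of $w$ slots. As $v\ge2w-1$, every run of $v$ successes contains a whole segment. Let $\cl A_i$ now be the set of segments throughout which controller $i$ transmits. These sets are i.i.d.\ and independent of $\Phi$.

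Let $\Delta$ be the disc of radius $(\gamma w)^{1/\alpha}$ around $Y_0$. The number of interferers in $\Delta$ is Poisson with a mean $\mu\asymp\kappa_v$. We claim that, for every integer $N\ge1$,
\begin{equation}\label{eq:cover}
\eps(\Phi)\ge e^{-8m/N}\quad\text{if $\Delta$ holds at least $2N$ interferers.}
\end{equation}
Part (b) then follows from (E2).

Label $2N$ of these interferers $1,\dots,2N$. Put $\cl U=\cl A_1\cup\dots\cup\cl A_N$, and let $n_u$ be the number of $i\in\{N+1,\dots,2N\}$ with $u\in\cl A_i$. Given $\Phi$ and all seeds, the segments are independent. By (E3), a segment $u\in\cl A_0\cap\cl U$ is fully successful with probability at most $2^{-1-n_u}$. Hence
\[
\eps(\Phi)\ge\EE\Big[\one\{\cl A_0\subseteq\cl U\}\exp\Big(-\sum_{u\in\cl A_0}2^{-n_u}\Big)\Big].
\]
Put $f(\cl A)=\PP(\cl A\subseteq\cl U)$ and $a_u=\PP(u\in\cl A_0)$. Averaging over $\cl U$ and then using Jensen's inequality, we get
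\[
\log\eps(\Phi)\ge\EE\log f(\cl A_0)-\sum_ua_u(1-a_u/2)^N .
\]
The sum is at most $2m'/(eN)\le m'/N$.

For the other term, we use an entropy form of the counting bound for membership filters and almost disjunctive codes~\cite{carter,dyachkov}. Given $\cl A_1=\cl A$, the event $\cl A\subseteq\cl U$ is certain. So the relative entropy of the conditional law of $\cl U$ with respect to its unconditional law is at least $-\log f(\cl A)$. Averaging, and using that $\cl A_1,\dots,\cl A_N$ are i.i.d., we obtain
\[
-\EE\log f(\cl A_0)\le I(\cl A_1;\cl U)\le\frac{H(\cl U)}N\le\frac{m'}N,
\]
where $I$ denotes mutual information. This proves~\eqref{eq:cover}.

\emph{Part (c).} Put $N_*=\kappa_v$ if $m\le\kappa_v^2$. Otherwise, let $N_*>\kappa_v$ solve $N_*\Lambda(N_*)=m$. In the second case, $y=N_*/\kappa_v$ satisfies $y^2\le m/\kappa_v^2\le y^3$, and so
\[
m/N_*=\sqrt{m\log(ey)}\asymp\sqrt{m\log(em/\kappa_v^2)}.
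\]
In both cases $\Lambda(N_*)\ge m/N_*$, and we must show that $\cl E^\circ\asymp m/N_*$.

For the lower bound, apply (a) with $N=CN_*$, and put $x=cm/N$ and $x'=\Lambda(N)/2$. For large $C$, we have $x'\ge\max\{1,x\}$ and $P\ge(1-e^{-x'})(1-e^{-x})$. If $x\ge2$, then $1-P\le2e^{-x}\le e^{-x/2}$. If $x<2$, then $\cl E\ge P\ge cx$. In both cases $\cl E\ge cm/N_*$.

For the upper bound with $m>\kappa_v^2$, apply (b) with $N=\lceil N_*\rceil\le CN_*$. This gives $\cl E\le8m/N+C\Lambda(N)\le Cm/N_*$.

Finally, let $m\le\kappa_v^2$, and take $N=\lceil\mu/8\rceil$. The disc $\Delta$ holds at least $2N$ interferers with probability at least $c$. This follows from Chebyshev's inequality if $\mu\ge8$, and from (E2) otherwise. By~\eqref{eq:cover}, $\cl E\le C+Cm/\kappa_v$, which suffices unless $m/\kappa_v$ is below a small constant. In that case, Theorem~\ref{thm:main}(a) gives $P\le Cm/\kappa_v\le1/2$, and hence $\cl E\le2P\le2Cm/\kappa_v$.\hfill$\blacksquare$

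\end{document}
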